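# Sharp limits on model function methods for choosing regularization parameters with $L^p$ penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model function methods solve the Morozov equation of a linear inverse problem from values of the minimal cost functional and its derivative. This paper determines the best rate attainable from such information when the Tikhonov penalty is $\|f\|_p^p/p$ with $1<p<\infty$, $p\ne2$. Suppose that the Morozov parameter $\beta^*$ is known within a factor of two, and that the squared norm of the data is at most $\kappa\beta^*\|f(\beta^*)\|_p^p$, where $\kappa$ is sufficiently large. Then the smallest worst-case relative error of a deterministic method after $n$ solves is $\exp(-\Theta(n\log(2+n/\log\kappa)))$, with constants depending only on $p$. A safeguarded secant algorithm attains this rate, and the lower bound already holds for matrices of unrestricted size. When subspaces of $L^p$ are admitted, the lower bound persists even if all derivatives of the cost functional are supplied. In that setting no deterministic method has a convergence order above one on all problems, either for the Morozov principle or for any damped principle with exponent $\gamma>1$. The cases $p=2$ and $\gamma=1$ are true exceptions.

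## 1. Introduction

The quality of a Tikhonov reconstruction depends on its regularization parameter, and each parameter that is tried costs one solve of a regularized least squares problem. For a rule such as Morozov's discrepancy principle, it is therefore natural to ask how many solves its realization requires.

Model function methods were introduced by Ito and Kunisch [6] and Kunisch and Zou [10] to keep this number small. They fit a simple function to the minimal cost functional $F(\beta)$ and solve the Morozov equation for the fit. Xie and Zou [15] built the exact value of $F(\infty)$ into the model and obtained a global, monotone iteration, but gave no rate. For Hilbert space penalties, quadratic [10] and cubic [14] convergence are available, and Newton-type methods can be made globally convergent [11].

The model of [15] makes sense for every $L^p$ penalty, and Jin, Zhao and Zou [8] have developed model function and quasi-Newton algorithms for non-smooth penalties. Much less is known about speed outside Hilbert spaces. The residual is locally Lipschitz in $\beta$ [4], but the smoothness behind the fast methods can fail. The best general guarantees known to us are $O(\log(1/\varepsilon))$ solves for accuracy $\varepsilon$. They come from bisection and, for norm-constrained subproblems, from the Newton and secant methods of Aravkin *et al* [1]. We know of no earlier lower bound for $L^p$ penalties.

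This paper shows how far the approach can be improved for $1<p<\infty$, $p\neq2$, whatever model is used and however many parameters it has. Starting from a bracket of ratio two, the optimal number of solves for a small relative error $\varepsilon$ is of order

$$\frac{\log(1/\varepsilon)}{\log\big(2+\log(1/\varepsilon)/\log\kappa\big)},\tag{1.1}$$

where $\kappa\ge\kappa_0(p)$ is the condition number in (2.5). Thus bisection is order optimal as long as $1/\varepsilon$ is bounded by a fixed power of $\kappa$. For fixed $\kappa$ it can be beaten, uniformly in the dimension, but only by a factor $\log\log(1/\varepsilon)$. For $p=2$, in contrast, $O(\log\log(1/\varepsilon))$ solves suffice in total.

The upper bound is theorem 4.1 and the lower bound is theorem 5.5. Theorem 5.6 rules out convergence orders above one, also for the damped principles with $\gamma>1$. The lower bounds concern deterministic methods that see the problem through $F$. They do not cover methods that inspect the operator or the components of the regularized solutions.

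## 2. Output least squares formulation with an $L^p$ penalty

Let $1<p<\infty$ and $q=p/(p-1)$. Let $X$ be a closed subspace of a real $L^p$ space, $Y$ a real Hilbert space and $T:X\to Y$ a bounded linear operator. We write $z$ for the noisy data and assume $T^*z\neq0$. A *matrix problem* is one in which $X$ is $\mathbb R^d$ with the $\ell^p$ norm and $Y$ is finite-dimensional. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

The minimal cost functional is

$$F(\beta)=\min_{f\in X}J_\beta(f),\qquad J_\beta(f)=\frac12\|Tf-z\|^2+\frac\beta p\|f\|_p^p.\tag{2.1}$$

The minimizer $f(\beta)$ is unique and non-zero. With $\varphi(a)=|a|^p/p$, it satisfies

$$(z-Tf(\beta),Tv)=\beta\int\varphi'(f(\beta))\,v\qquad\text{for all }v\in X.\tag{2.2}$$

The function $F$ is concave and continuously differentiable (cf [7]). With $r(\beta)=\|Tf(\beta)-z\|$ we have

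$$F'(\beta)=\tfrac1p\|f(\beta)\|_p^p,\qquad \tfrac12r(\beta)^2=F(\beta)-\beta F'(\beta),\qquad F(\infty)=\tfrac12\|z\|^2.\tag{2.3}$$

For $p=2$, a direct computation shows that the model $\frac12\|z\|^2+C_k/(T_k+\beta)$ of [15] equals $\min_{\tau\in\mathbb R}J_\beta(\tau f(\beta_k))$. This restriction to a ray is defined for every $p$, and by (2.2) it is determined by $\beta_k$, $\|z\|$, $F(\beta_k)$ and $F'(\beta_k)$. It will supply the estimate in lemma 3.1.

### The Morozov equations

Given the noise level $\delta$, we seek the root $\beta^*$ of

$$G_\gamma(\beta):=\tfrac12r(\beta)^2+\beta^\gamma F'(\beta)=\tfrac12\delta^2.\tag{2.4}$$

For $1\le\gamma<\infty$ this is the damped principle, posed on $(0,1)$. There $G_\gamma$ is strictly increasing, since $\mathrm dG_\gamma=\gamma\beta^{\gamma-1}F'\,\mathrm d\beta+(\beta^\gamma-\beta)\,\mathrm dF'$. For $\gamma=\infty$ the term $\beta^\gamma F'$ is dropped, which gives the Morozov principle $r(\beta^*)=\delta$. The function $r$ is also strictly increasing.

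For $\gamma=\infty$ and $\kappa\geq3$, let $\mathcal P(\kappa)$ be the class of problems with

$$\tfrac12\le\beta^*\le1,\qquad \|z\|^2\le\kappa\,\beta^*\|f(\beta^*)\|_p^p.\tag{2.5}$$

Multiplying $T$ by a constant rescales $\beta$ and preserves the second condition. So the first condition only says that $\beta^*$ is known within a factor of two. If $\|z\|$ and $\|f(\beta^*)\|_p$ are of order one before this rescaling, then $\kappa$ is of the order of the reciprocal of the original parameter.

### The admissible methods

A *method* is a deterministic rule that knows $p,\gamma,\delta,\|z\|$ and, where relevant, $\kappa$. It chooses $\beta_1,\beta_2,\ldots>0$, where $\beta_{k+1}$ is an arbitrary function of $F(\beta_j)$ and $F'(\beta_j)$, $j\le k$. Its error after $n$ solves is $|\beta_{n+1}-\beta^*|$. The two-parameter algorithms of [10, 15] are methods in this sense.

A *local method* may use the whole germ of $F$ at each $\beta_j$, and hence every derivative that exists there. This includes Newton's method and its higher order variants.

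## 3. A second-order model for $F(\beta)$

Let $p\neq2$. In this section we show that $r^2$ is almost linear around any given point on all but a limited number of scales. To do so, we compare the second-order remainder of $F$ with a quantity that is monotone in the scale.

Fix $\bar\beta>0$ and put

$$\Pi=\bar\beta\|f(\bar\beta)\|_p^p,\qquad g(\theta)=r(\bar\beta)^2-r\big(\bar\beta/(1+\theta)\big)^2.$$

After rescaling $T$ we may take $\bar\beta=1$. Let $x=f(1)$ and $y=z-Tx$. By (2.2),

$$(y,Tx)=\Pi,\qquad\|z\|^2=\|y\|^2+\|Tx\|^2+2\Pi.\tag{3.1}$$

The function $E(u)=uF(1/u)=\min_f\{\frac u2\|Tf-z\|^2+\int\varphi(f)\}$ is concave, and $E'(u)=\frac12r(1/u)^2$. Hence

$$H(\theta)=E(1)+\theta E'(1)-E(1+\theta)$$

is convex, with $H(0)=0$ and $g=2H'$. Let $D(a,b)=\varphi(a+b)-\varphi(a)-\varphi'(a)b$. Substituting $f=x+\theta v$ and using (2.2), we obtain

$$\frac{H(\theta)}{\theta^2}=\max_{v\in X}L_\theta(v),\qquad L_\theta(v)=(y,Tv)-\frac{1+\theta}2\|Tv\|^2-\frac1{\theta^2}\int D(x,\theta v).\tag{3.2}$$

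We replace the last integrand by a shifted power function, of the kind used in the analysis of the $p$-Laplacian [2, 5]. For $0<t\le1$ set

$$N_t(a,v)=(p-1)\int_0^{|v|}(|a|+t\tau)^{p-2}\tau\,\mathrm d\tau,$$

$$\sigma(t)=\max_{v\in X}\Big\{(y,Tv)-\frac12\|Tv\|^2-\int N_t(x,v)\Big\}.\tag{3.3}$$

The maximum exists because $v\mapsto\int N_t(x,v)$ is convex, continuous and coercive on $L^p$. Since $N_t$ is monotone in $t$, so is $\sigma$.

**Lemma 3.1.** *For $0<t\le1$ and $0<|\theta|\le\frac12$,*

$$c\,\Pi^2/\|z\|^2\le\sigma(t)\le\tfrac12\|z\|^2,\qquad g(\theta)/\theta\ge c\,\Pi^2/\|z\|^2.$$

**Proof.** Clearly $\sigma(t)\le\frac12\|y\|^2\le\frac12\|z\|^2$. On the ray $v=\tau x$, $0\le\tau\le1$, the objectives in (3.2) and (3.3) are both at least $\tau\Pi-C\tau^2\|z\|^2$, by (3.1). We may assume $C\ge1$ and take $\tau=\Pi/(2C\|z\|^2)$. This bounds $\sigma(t)$ and $H(\theta)/\theta^2$ from below. Finally, $\theta H'(\theta)\ge H(\theta)$ by convexity. □

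**Lemma 3.2.** *Let $0<t=|\theta|\le\frac12$. Put $t'=t/2$ if $p>2$ and $t'=2t$ if $p<2$. Then*

$$|H(\theta)/\theta^2-\sigma(t)|\le C\big(t\sigma(t)+\sigma(t')-\sigma(t)\big).$$

**Proof.** For real $a,v$, let $R=t|v|^3(|a|+t|v|)^{p-3}$, with $R=0$ if $v=0$, and let

$$e=\partial_vN_t(a,v)-\big(\varphi'(a+\theta v)-\varphi'(a)\big)/\theta.$$

We claim that

$$|\theta^{-2}D(a,\theta v)-N_t(a,v)|\le CR,\tag{3.4}$$

$$\sup_{w\in\mathbb R}\{ew-\theta^{-2}D(a+\theta v,\theta w)\}\le CR,\tag{3.5}$$

$$N_t(a,v)-N_{t'}(a,v)\ge cR.\tag{3.6}$$

Multiply by $t^2$ and put $b=\theta v$. Every side becomes a continuous function of $(a,b)$ that is independent of $t$ and homogeneous of degree $p$. In particular, with $\varphi^*(a)=|a|^q/q$, the left side of (3.5) becomes

$$\varphi^*(\varphi'(a+b)+\bar e)-\varphi^*(\varphi'(a+b))-(a+b)\bar e,$$

where $\bar e=(p-1)(|a|+|b|)^{p-2}b-\varphi'(a+b)+\varphi'(a)$.

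It suffices to consider $|a|+|b|=1$, where $t^2R=|b|^3$. As $b\to0$ we have $\bar e=O(b^2)$. By Taylor expansion the three left sides are then $O(|b|^3)$, $O(b^4)$ and $(c+o(1))|b|^3$, respectively. The third is positive for every $b\ne0$. The claim follows by compactness.

Now let $v$ be the maximizer in (3.3), and evaluate $R$ and $e$ at $(x,v)$. Then

$$(y-Tv,Tw)=\int\partial_vN_t(x,v)\,w\qquad\text{for all }w\in X.\tag{3.7}$$

Taking $w=v$ and using $v\,\partial_vN_t\ge N_t$ gives $\|Tv\|^2\le2\sigma(t)$. Hence, by (3.4),

$$|L_\theta(v)-\sigma(t)|\le t\sigma(t)+C\int R.$$

For any $w\in X$, (3.7) and (3.5) give

$$\begin{aligned}L_\theta(v+w)-L_\theta(v)&=-\theta(Tv,Tw)-\frac{1+\theta}2\|Tw\|^2+\int\big\{ew-\theta^{-2}D(x+\theta v,\theta w)\big\}\\&\le2t^2\sigma(t)+C\int R.\end{aligned}$$

Thus $|H(\theta)/\theta^2-\sigma(t)|\le C(t\sigma(t)+\int R)$. Using $v$ as a competitor for $\sigma(t')$, we get $\sigma(t')-\sigma(t)\ge c\int R$ from (3.6). □

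**Lemma 3.3.** *For $0<\ell\le\frac18$, let $\omega(\ell)=\ell+|\log\sigma(8\ell)-\log\sigma(\ell/4)|$. If $\omega(\ell)\le1$, then*

$$|g(\theta)-4\sigma(\ell)\theta|\le C\sqrt{\omega(\ell)}\,\sigma(\ell)\,\ell\qquad\text{for }\ell\le|\theta|\le2\ell.$$

**Proof.** Write $\omega=\omega(\ell)$. By lemma 3.2 and the monotonicity of $\sigma$,

$$|H(\theta)-\sigma(\ell)\theta^2|\le C\omega\,\sigma(\ell)\ell^2\qquad\text{for }\ell/2\le|\theta|\le4\ell.$$

By convexity, $H'(\theta)$ lies between the backward and forward difference quotients with step $\sqrt\omega\,\ell/2$. For $\ell\le|\theta|\le2\ell$, both quotients equal $2\sigma(\ell)\theta+O(\sqrt\omega\,\sigma(\ell)\ell)$. □

## 4. A safeguarded secant algorithm

The total variation of $\log\sigma$ is $O(\log\kappa)$, so a secant step is accurate on most scales. On the other scales we fall back on bisection, as in classical safeguarded zero finders [3].

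We work with $u=1/\beta$ and the increasing function $\psi(u)=\delta^2-r(1/u)^2$, whose root is $u^*=1/\beta^*\in[1,2]$. Each value of $\psi$ costs one solve, and the algorithm stops if it meets the value zero.

### Safeguarded secant algorithm

Given $\kappa\geq3$, set $K=\log\kappa$. Bisect $[1,2]$ three times and set $k=1$.

(1) Let $[a,b]$ be the current bracket and $\ell_k=b-a$. Evaluate $\psi$ at $a-\ell_k$ and $b+\ell_k$, and let $\hat u$ be the zero of the secant through these two points.

(2) With $\rho_k=\min\{1,(K/k)^{1/4}\}$, evaluate $\psi$ at $\hat u\pm\rho_k\ell_k$ and at $(a+b)/2$.

(3) Replace $[a,b]$ by the smallest bracket given by the signs found so far. Increase $k$ by one and return to (1).

Since $\ell_k\le\frac18$, all evaluation points are positive.

**Theorem 4.1.** *Let $p\ne2$, $\kappa\ge3$ and $n\ge1$. For every problem in $\mathcal P(\kappa)$, each point $u$ of the bracket available after $n$ solves satisfies*

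$$|1/u-\beta^*|\le\exp\big(-cn\log(2+n/\log\kappa)\big).$$

**Proof.** We apply section 3 with $\bar\beta=\beta^*$, so that $\psi(u)=g(u/u^*-1)$. Put $t_k=\ell_k/u^*$ and $\omega_k=\omega(t_k)$. Since $t_{k+1}\le t_k/2$, no point lies in more than five of the intervals $(t_k/4,8t_k)$. The monotonicity of $\sigma$, lemma 3.1 and (2.5) therefore give

$$\sum_k\omega_k\le\tfrac14+5\log(C\kappa^2)\le CK.\tag{4.1}$$

The two points in step (1) correspond to $\theta_-\in[-2t_k,-t_k]$ and $\theta_+\in[t_k,2t_k]$. If $\omega_k$ is below a small constant, lemma 3.3 yields

$$\frac{|\hat u-u^*|}{u^*}=\frac{|\theta_-g(\theta_+)-\theta_+g(\theta_-)|}{g(\theta_+)-g(\theta_-)}\le C\sqrt{\omega_k}\,t_k.$$

Consequently $\ell_{k+1}\le2\rho_k\ell_k$ whenever $\omega_k\le c\rho_k^2$.

By (4.1), this condition fails in at most $CK/\rho_M^2=C\sqrt{KM}$ of the first $M\ge K$ rounds. If $M/K$ exceeds a large constant, it therefore holds in at least $M/4$ rounds with $M/2<k\le M$. Then

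$$\ell_{M+1}\le\big(2(2K/M)^{1/4}\big)^{M/4}\le\exp\big(-cM\log(2+M/K)\big).$$

For smaller $M$ the final bound follows from $\ell_{M+1}\le2^{-M}$. Since $M$ rounds cost $5M+3$ solves and $|1/u-\beta^*|\le\min\{\frac12,|u-u^*|\}$, the theorem follows. □

## 5. Examples and lower bounds

Let $p\ne2$ and $1<\gamma\le\infty$, and put $\nu=\min\{p,q\}\in(1,2)$. We use a resisting oracle in the sense of Nemirovsky and Yudin [12]. The difficulty is to change $F$ near its root, leave it exactly unchanged elsewhere, and still have the cost functional of an $L^p$ problem.

### 5.1. A family of planar problems

Let $\mathcal C$ be the convex cone of functions

$$\Phi(s)=\int|s\cos\alpha-\sin\alpha|^\nu\,\mathrm d\mu(\alpha),$$

where $\mu$ is a finite positive measure on $\mathbb R/\pi\mathbb Z$. This cone is invariant under invertible affine changes of $s$. It is closed under pointwise limits, because the mass of $\mu$ is at most $C(\Phi(0)+\Phi(1))$. With $\Phi$ we associate

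$$\Psi(x)=\int|x_1\cos\alpha-x_2\sin\alpha|^\nu\,\mathrm d\mu(\alpha),$$

so that $\Psi(x)=|x_2|^\nu\Phi(x_1/x_2)$ for $x_2\ne0$.

Let $P(s)=(1+s^2)^{\nu/2}$. For a function $e$, let $\|e\|_*$ be the $C^4$ norm of $e(\tan t)|\cos t|^\nu$, whenever this extends to a $\pi$-periodic $C^4$ function. The next lemma is the classical inversion of the cosine transform (cf [9]).

**Lemma 5.1.** *There is $c_0>0$ such that $P+e\in\mathcal C$ whenever $\|e\|_*\le c_0$.*

**Proof.** We have $\Phi(\tan t)|\cos t|^\nu=\int|\sin(t-\alpha)|^\nu\,\mathrm d\mu(\alpha)$, and $P$ corresponds to the constant $1$. The coefficient of $\mathrm e^{2\mathrm ijt}$ in $|\sin t|^\nu$ is

$$\frac{(-1)^j\,2^{-\nu}\,\Gamma(\nu+1)}{\Gamma(1+\nu/2+j)\,\Gamma(1+\nu/2-j)}.$$

Its modulus is at least $c(1+|j|)^{-\nu-1}$, since $\nu/2$ is not an integer. Divide Fourier coefficients and use the Cauchy–Schwarz inequality with $\sum(1+|j|)^{2\nu-6}<\infty$. This gives a density for $P+e$ that differs from a positive constant by at most $C\|e\|_*$. □

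Given a small $\eta>0$ and a function $\Phi$ with $\Phi-P/2\in\mathcal C$, we now define a problem with $Y=\mathbb R^2$. We write $j=(s,y,y')$ for the jet $(s,\Phi(s),\Phi'(s))$. At $x=\rho(s,1)$ we have $\nabla\Psi(x)=|\rho|^{\nu-2}\rho\,(y',\nu y-sy')$.

*The case $p<2$.* Let $X\subset L^p(p\mu)$ consist of the functions $f=x_1\cos\alpha-x_2\sin\alpha$. Put $Tf=(x_1,x_2/\eta)$ and $z=(z_1,1/\eta)$, where $z_1=1+\frac34P'(1)$. Then

$$F(\beta)=\min_x\Big\{\frac{(x_1-z_1)^2}2+\frac{(x_2-1)^2}{2\eta^2}+\beta\Psi(x)\Big\}.\tag{5.1}$$

The point $\rho(s,1)$ is optimal exactly when $A=\rho$ and $B=\beta|\rho|^{\nu-2}\rho$ solve

$$sA+y'B=z_1,\qquad A+\eta^2(\nu y-sy')B=1.\tag{5.2}$$

In that case $r^2=B^2(y'^2+\eta^2(\nu y-sy')^2)$ and $\|f\|_p^p=p|\rho|^\nu y$. We set $U=-r$ and $W=-\beta$.

*The case $p>2$.* Let $X=L^p(q\eta\mu)\oplus_p\mathbb R$ and $z=(\frac34,1/\eta)$. Define $T$ by $T^*(x_1,\eta x_2)=(x_1\cos\alpha-x_2\sin\alpha,\;x_2)$. Fenchel duality gives

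$$F(\beta)=\beta\max_x\Big\{\tfrac34x_1+x_2-\tfrac\beta2(x_1^2+\eta^2x_2^2)-\tfrac1q|x_2|^q-\eta\Psi(x)\Big\},\tag{5.3}$$

and $z-Tf(\beta)=\beta(x_1,\eta x_2)$ at the maximizer. The point $\rho(s,1)$ is optimal exactly when $A=\beta\rho$ and $B=|\rho|^{\nu-2}\rho$ solve

$$sA+\eta y'B=\tfrac34,\qquad\eta^2A+\big(1+\eta(\nu y-sy')\big)B=1.\tag{5.4}$$

In that case $r^2=(\frac34-\eta y'B)^2+\eta^2A^2$ and $\|f\|_p^p=|\rho|^\nu(1+q\eta y)$. We set

$$U=\frac3{4\beta},\qquad W=\frac{9/16-r^2}\eta=\tfrac32y'B-\eta y'^2B^2-\eta A^2.$$

The two cases can now be treated together. Let $j_0=(1,P(1),P'(1))$. For $(j,\eta)$ near $(j_0,0)$, the linear systems (5.2) and (5.4) have unique positive solutions. So $\rho,\beta,r,\|f\|_p,U$ and $W$ are smooth functions of $(j,\eta)$. At $\eta=0$ we have $\rho=1$, $\beta(j_0)=\frac34$ and

$$(U,W)=\Big(s-z_1,\frac{s-z_1}{y'}\Big)\quad(p<2),\qquad(U,W)=\big(s,\tfrac32y'\big)\quad(p>2).$$

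Hence there is a closed ball $\mathcal N$ about $j_0$ on which, for all small $\eta$,

$$|\nabla U-(1,0,0)|\le C\eta,\qquad|\nabla W|\le C,\qquad\partial_{y'}W\ge c,\tag{5.5}$$

$$0.6\le\beta\le0.9,\qquad r\ge c,\qquad\|f\|_p^p\ge c,\qquad\|z\|^2\le C\eta^{-2}.\tag{5.6}$$

One of $U,W$ is a function of $\beta$, and the other is a function of $r$. We choose $\delta$ so that (2.4) holds at $j_0$. Neither $z$ nor $\delta$ depends on $\Phi$.

Let $I=[1-\ell_0,1+\ell_0]$, with $\ell_0$ small. We call $\Phi\in C^2(\mathbb R)$ *admissible* if

- $\Phi-P/2\in\mathcal C$, and $\Phi=P$ outside $I$;
- the jets of $\Phi$ over $I$ lie in $\mathcal N$;
- $S(\Phi):=1+\max_I|\Phi''|\le c_*/\eta$, where $c_*=c_*(p)$ is a small constant.

For small $\eta$ and $\ell_0$, the function $P$ itself is admissible.

For $s\in I$, let $\beta_\Phi(s)$ be the value of $\beta$ at the jet of $\Phi$ at $s$. Along the jets of an admissible function,

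$$\tfrac12\le\frac{\mathrm dU}{\mathrm ds}\le2,\qquad\Big|\frac{\mathrm dW}{\mathrm ds}\Big|\le CS(\Phi),\qquad\beta_\Phi'(s)\le-c.\tag{5.7}$$

The first two estimates follow from (5.5). For $p>2$ the third follows from the first. For $p<2$ it follows from $\partial_sW\ge c$, $\partial_yW=O(\eta)$ and $\Phi''\,\partial_{y'}W\ge0$.

**Lemma 5.2.** *Let $\Phi$ and $\tilde\Phi$ be admissible and agree outside a closed interval $V\subset I$. Then $\beta_\Phi(V)=\beta_{\tilde\Phi}(V)$, and their cost functionals agree outside this interval. If this interval contains the root of (2.4) for $\Phi$, it also contains the root for $\tilde\Phi$.*

**Proof.** The jets agree at the ends of $V$, and therefore so do $\beta$ and $G_\gamma$. The first and last assertions follow by monotonicity and continuity.

Let $\beta\notin\beta_\Phi(V)$, and let $x\ne0$ be optimal in (5.1) or (5.3) for $\Phi$. It is not of the form $\rho(s,1)$ with $s\in V$, since the unique solvability of (5.2) or (5.4) would then force $\beta=\beta_\Phi(s)$. Thus $\Psi=\tilde\Psi$ near $x$. By convexity, $x$ is also optimal for $\tilde\Phi$, with the same value. □

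Comparison with $P$ shows that every admissible $\Phi$ has its root at $\beta_\Phi(s_\Phi)$ for a unique $s_\Phi\in I$. The next lemma shows that a small tilt of $\Phi$ moves this root.

**Lemma 5.3.** *Let $\Phi$ and $\tilde\Phi=\Phi+b$ be admissible, with $S(\Phi),S(\tilde\Phi)\le S\le c_*/\eta$. Suppose that*

$$b(s_\Phi)=0,\qquad b'(s_\Phi)=h>0,\qquad|b|\le h\ell_0.$$

*If $\ell_0$ and $c_1$ are sufficiently small and $0<d\le c_1h/S$, then the intervals*

$$\beta_\Phi\big(I\cap[s_\Phi-d,s_\Phi+d]\big)\qquad\text{and}\qquad\beta_{\tilde\Phi}\big(I\cap[s_{\tilde\Phi}-d,s_{\tilde\Phi}+d]\big)$$

*are disjoint. The required smallness depends only on $p$ if $\gamma=\infty$, and on $p,\gamma,\eta$ otherwise.*

**Proof.** Let $j_*$ and $\tilde j_*$ be the jets at the two roots. Let $\Delta U$ and $\Delta W$ be the absolute differences of $U$ and $W$ between them. The jet of $\tilde\Phi$ at $s_\Phi$ is $j'=j_*+(0,0,h)$. By (5.5) and (5.7),

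$$|s_{\tilde\Phi}-s_\Phi|\le2|U(\tilde j_*)-U(j')|\le2\Delta U+C\eta h,$$

$$ch\le W(j')-W(j_*)\le CS|s_{\tilde\Phi}-s_\Phi|+\Delta W.$$

Since $S\eta\le c_*$ is small, these imply

$$h\le C(S\,\Delta U+\Delta W).\tag{5.8}$$

Suppose that the two intervals share a point $\beta$, attained at jets $j$ and $\tilde j$.

Let $\gamma=\infty$. One of $U,W$ depends only on $r$, so it takes the same value at $j_*$ and $\tilde j_*$. The other takes the same value at $j$ and $\tilde j$. In either case (5.7) gives $\Delta U\le4d$ and $\Delta W\le CSd$. Then (5.8) gives $h\le CSd\le Cc_1h$, which is impossible for small $c_1$.

Let $1<\gamma<\infty$, and let $C'$ denote constants depending on $p,\gamma,\eta$. Since $|j-j_*|+|\tilde j-\tilde j_*|\le C'd$, the two values of $G_\gamma(\beta)$ differ by at most $C'd$. Inserting each optimizer into the other problem shows that the two values of $F(\beta)$ differ by at most $C\max|b|\le Ch\ell_0$. Now

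$$G_\gamma-F=(\beta^\gamma-\beta)F',$$

and $|\beta^\gamma-\beta|\ge1/C'$ by (5.6). So the values of $F'(\beta)$, and hence those of $r(\beta)^2$, differ by at most $C'(d+h\ell_0)$. It follows that $\Delta U+\Delta W\le C'(d+h\ell_0)$. Then (5.8) gives $h\le C'(c_1+\ell_0)h$, which is impossible for small $c_1$ and $\ell_0$. □

### 5.2. Keeping the root away from the iterates

To tilt $\Phi$ on a short interval without leaving $\mathcal C$, we need a reserve of the measure $\mu$ on that scale. The construction below renews this reserve after every solve. The $k$th renewal raises $\Phi''$ by $O(a_k)$, and the total increase must stay below $c_*/\eta$. This constraint is the counterpart of (4.1).

**Lemma 5.4.** *There are positive constants $c_2,\bar a,c_3$, with $\bar a,c_3\le1$, for which the following holds. Let $0<a_0\le\bar a$ and $0<a_{k+1}\le2a_k$. Put*

$$S_k=1+\sum_{i=0}^ka_i,\qquad\varepsilon_k=\prod_{i=0}^k(c_3a_i/S_i)^C,$$

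*and assume $\eta S_\infty\le c_2$. Then for every local method there is an admissible $\Phi$ such that, for all $k\ge0$,*

$$|\beta_{k+1}-\beta^*|\ge\varepsilon_k,\qquad[\beta^*-\varepsilon_k,\beta^*+\varepsilon_k]\subset\beta_\Phi(I).$$

*The constant $c_2$ depends only on $p$. So do $\bar a$ and $c_3$ if $\gamma=\infty$; otherwise they may also depend on $\gamma$ and $\eta$.*

**Proof.** We construct smooth admissible functions $\Phi_k$, with roots $s_k=s_{\Phi_k}$, and nested intervals $I_k=[s_k-\ell_k,s_k+\ell_k]$ such that

$$\Phi_k(s)-\tfrac12P(s)-a_k\ell_k^2\,P\Big(\frac{s-s_k}{\ell_k}\Big)\in\mathcal C,\qquad S(\Phi_k)\le CS_k.\tag{5.9}$$

Start with $\Phi_0=P$ and $s_0=1$. Lemma 5.1 gives (5.9) if $\bar a$ is small in terms of $p$ and $\ell_0$.

Fix a smooth function $0\le\chi\le1$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Suppose that $\Phi_k$ has been built and the method has chosen $\beta_{k+1}$. Write $\xi=(s-s_k)/\ell_k$.

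*Step 1: moving the root.* By lemma 5.1 there is $c_4=c_4(p)\in(0,1)$ with $\frac12P(\xi)+c_4\xi\chi(\xi)\in\mathcal C$. Put

$$b(s)=c_4a_k\ell_k^2\,\xi\chi(\xi).$$

Then $|b''|\le Ca_k$, and both candidates $\Phi_k^\flat\in\{\Phi_k,\Phi_k+b\}$ satisfy

$$\Phi_k^\flat(s)-\tfrac12P(s)-\tfrac12a_k\ell_k^2P(\xi)\in\mathcal C.\tag{5.10}$$

They are admissible by step 3 below. By lemma 5.2, their roots lie in $|\xi|\le\frac12$.

Lemma 5.3 applies with $h=c_4a_k\ell_k$, $S=CS_k$ and

$$d_k=\tau\ell_k,\qquad\tau=c_5a_k/S_k\le\tfrac12,$$

where $c_5$ is a small multiple of $c_1$. We can therefore choose a candidate $\Phi_k^\flat$, with root $s_{k+1}$, such that

$$\beta_{k+1}\notin\beta_{\Phi_k^\flat}(V_k),\qquad V_k=[s_{k+1}-d_k,s_{k+1}+d_k]\subset I_k.\tag{5.11}$$

We answer the method with the germ at $\beta_{k+1}$ of the cost functional of $\Phi_k^\flat$. All later changes will be supported in $V_k'=[s_{k+1}-d_k/2,s_{k+1}+d_k/2]$.

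*Step 2: renewing the reserve.* Let $\xi_0=(s_{k+1}-s_k)/\ell_k$ and $\zeta=\xi-\xi_0$. For $0<\vartheta\le\tau/2$ put

$$Q=(\zeta^2+\vartheta^2)^{\nu/2},\qquad\hat Q=\chi(\zeta/\tau)\,(Q-\vartheta^\nu).$$

As a function of $\xi$, the difference $e=\hat Q-Q$ satisfies $\|e\|_*\le C\tau^{-4}$, uniformly in $\vartheta$. Indeed, $e$ is constant for $|\zeta|\le\tau/4$, so its derivatives of order at most four are $O(\tau^{-4})$ on $|\xi|\le2$. For $|\tan t|\ge1$ we have

$$e(\tan t)|\cos t|^\nu=-\big((\sin t-\xi_0\cos t)^2+\vartheta^2\cos^2t\big)^{\nu/2},$$

and the base of this power is at least $\frac18$.

Since $\nu<2$, we can choose $\vartheta\le\tau/2$ by setting $\vartheta^{2-\nu}=c_6\tau^4$, with $c_6=c_6(p)$ small. Define

$$\ell_{k+1}=\vartheta\ell_k,\qquad\Phi_{k+1}=\Phi_k^\flat+a_{k+1}\ell_k^2\vartheta^{2-\nu}\hat Q.$$

Lemma 5.1 gives

$$\tfrac12a_kP(\xi)+a_{k+1}\vartheta^{2-\nu}e(\xi)\in\mathcal C.$$

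Multiply this by $\ell_k^2$ and add (5.10). Because $\ell_k^2\vartheta^{2-\nu}Q=\ell_{k+1}^2P((s-s_{k+1})/\ell_{k+1})$, we obtain the first part of (5.9) for $k+1$.

The added term is supported in $V_k'$, which contains $I_{k+1}$. It vanishes with its derivative at $s_{k+1}$, so the root stays there. Its second derivative with respect to $s$ is bounded in modulus by

$$Ca_{k+1}\vartheta^{2-\nu}(\vartheta^{\nu-2}+\tau^{\nu-2})\le Ca_{k+1}.$$

*Step 3: admissibility.* Summing the bounds on the second derivatives gives $S(\Phi_k)\le CS_k$, and the same bound for both candidates in step 1. Here $C$ depends only on $p$, so $CS_k\le c_*/\eta$ when $c_2$ is small.

The increments at stage $k$ are supported in $I_k$, so their $C^1$ norms are at most $Ca_k\ell_k$. Since $a_{k+1}\ell_{k+1}\le a_k\ell_k/2$, these norms sum to at most $C\ell_0$. Hence all jets over $I$ stay in $\mathcal N$ when $\ell_0$ is small. At each stage these estimates use only the increments already defined.

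*Step 4: the limit.* As $\sum a_k<\infty$, the functions $\Phi_k$ converge in $C^2$ to an admissible $\Phi$. It agrees with $\Phi_k^\flat$ outside $V_k'$. By lemma 5.2 and (5.11), all the answers given are correct for $\Phi$, and $\beta^*\in\beta_{\Phi_k^\flat}(V_k')$.

By (5.7), the interval $\beta_{\Phi_k^\flat}(V_k)\subset\beta_\Phi(I)$ contains $[\beta^*-cd_k,\beta^*+cd_k]$. It does not contain $\beta_{k+1}$. The definitions of $\tau$ and $\vartheta$ give $cd_k\ge\varepsilon_k$ for suitable $c_3$ and $C$. □

### 5.3. The lower bounds

We can now show that theorem 4.1 is sharp up to the constant in the exponent.

**Theorem 5.5.** *Let $p\ne2$ and $\gamma=\infty$. There is $\kappa_0=\kappa_0(p)$ such that, for all $\kappa\ge\kappa_0$ and $n\ge1$, the inequality*

$$|\beta_{n+1}-\beta^*|\ge\exp\big(-Cn\log(2+n/\log\kappa)\big)\tag{5.12}$$

*holds*

(i) *for every local method, on some problem in $\mathcal P(\kappa)$ with $Y=\mathbb R^2$;*

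(ii) *for every method, on some matrix problem in $\mathcal P(\kappa)$.*

**Proof.** (i) Put

$$\eta=\kappa^{-1/4},\qquad\lambda=\bar a\min\Big\{1,\frac{\log\kappa}{8(n+2)}\Big\}.$$

Take $a_k=\lambda(1+\lambda)^k$ for $k\le n$, and $a_{k+1}=a_k/2$ for $k\ge n$. Then $S_\infty\le(1+\lambda)^{n+2}\le\kappa^{1/8}$, so lemma 5.4 applies for large $\kappa$. For $k\le n$ we have $a_k/S_k=\lambda/(1+\lambda)$. Hence $\varepsilon_n\ge(c_3\lambda/2)^{C(n+1)}$, which gives (5.12). By (5.6),

$$\frac{\|z\|^2}{\beta^*\|f(\beta^*)\|_p^p}\le C\kappa^{1/2}\le\kappa,$$

so the problem belongs to $\mathcal P(\kappa)$.

(ii) A method may be discontinuous, so we must reproduce its answers exactly by a matrix problem. Let $\mathcal M$ be the set of cost functionals of matrix problems, here allowing $T^*z=0$. It is a convex cone: direct sums add cost functionals, and the change $(T,z)\mapsto(t^{1-2/p}T,tz)$ multiplies $F$ by $t^2$.

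Every $F$ from section 5.1 is a pointwise limit, on $(0,\infty]$, of elements of $\mathcal M$. To see this, approximate $\mu$ weakly by finitely supported measures. The corresponding functions $\Psi$ converge uniformly on the unit circle, so (5.1) and (5.3) converge. For $p>2$ the approximating problems are already matrix problems. For $p<2$, the space $X$ is a plane in a finite-dimensional $\ell^p$ space. Let $Z$ be a linear projection onto it, and use the operator $f\mapsto(TZf,M(f-Zf))$ with data $(z,0)$. As $M\to\infty$ the minimizers stay bounded and approach $X$, so the cost functionals converge.

We use three facts from [13, theorems 25.7, 11.6 and 6.1].

- If differentiable concave functions converge pointwise on an open interval to a differentiable function, their derivatives converge too.
- Every relative boundary point of a convex set in $\mathbb R^d$ lies on a supporting hyperplane that does not contain the set.
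- The open segment between a relative interior point of such a set and a point of its closure lies in the relative interior.

Enumerate as $F_1,F_2,\ldots$ the cost functionals of the matrix problems with rational entries and $z\neq0$. They are dense in $\mathcal M$. Put

$$F_\circ=\sum_i2^{-i}F_i/F_i(\infty).$$

The series can be differentiated termwise, and $F_\circ'\ge0$, $0\le F_\circ-\beta F_\circ'\le1$ and $F_\circ(\infty)=1$.

Given finitely many parameters, let $\Lambda F$ be the vector consisting of $F(\infty)$ and the values of $F$ and $F'$ at these parameters. A linear functional that is non-negative on $\Lambda\mathcal M$ and vanishes at $\Lambda F_\circ$ must vanish at every $\Lambda F_i$, and hence on $\Lambda\mathcal M$. So $\Lambda F_\circ$ lies in the relative interior of the cone $\Lambda\mathcal M$. It follows that

$$\Lambda(F+\tau F_\circ)\in\Lambda\mathcal M\qquad\text{for all }\tau>0\text{ and all }F\text{ from section 5.1.}\tag{5.13}$$

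Now fix a method, keep the parameters of part (i), and let $\tau$ be a small multiple of $\varepsilon_n\eta^2$. Running the method on the data of $F+\tau F_\circ$ defines a new method acting on $F$. Apply lemma 5.4 to this new method. We obtain $F$, its root $\beta^*$ and iterates $\beta_1,\ldots,\beta_{n+1}$.

Put $\beta_\pm=\beta^*\pm\varepsilon_n/2$. By lemma 3.1 and (5.6),

$$r(\beta_-)^2+2\tau<\delta^2<r(\beta_+)^2.$$

By (5.13), some matrix problem has the same data as $F+\tau F_\circ$ at $\beta_1,\ldots,\beta_n$, $\beta_\pm$ and $\infty$. With the same $\delta$, its root $\tilde\beta^*$ lies in $(\beta_-,\beta_+)$. On this problem the original method returns $\beta_{n+1}$, with error at least $\varepsilon_n/2$.

Finally, its cost functional $\tilde F$ and data $\tilde z$ satisfy

$$\tilde F'(\tilde\beta^*)\ge\tilde F'(\beta_+)\ge F'(\beta_+)\ge c,\qquad\|\tilde z\|^2=\|z\|^2+2\tau\le C\kappa^{1/2}.$$

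So it belongs to $\mathcal P(\kappa)$ for large $\kappa$. □

Solving the bounds of theorems 4.1 and 5.5 for $n$ gives (1.1).

The problem in theorem 5.5 depends on $n$. Our last result gives a single problem on which a method is slow at every step.

**Theorem 5.6.** *Let $p\ne2$ and $1<\gamma\le\infty$. For every local method there is a problem with $Y=\mathbb R^2$ such that $G_\gamma$ is continuously differentiable near $\beta^*$, $G_\gamma'(\beta^*)>0$, and*

$$|\beta_k-\beta^*|\ge\exp\big(-C_{p,\gamma}\,k\log(k+1)\big)\qquad\text{for all }k\ge1.$$

*In particular, the iterates do not converge with any order greater than one.*

**Proof.** Fix $\eta=c_2/3$ and apply lemma 5.4 with $a_k=\bar a/(k+1)^2$. Then $S_\infty\le3$ and $a_k/S_k\ge\bar a/(3(k+1)^2)$, which gives the estimate.

Since $\Phi\in C^2$, (5.7) shows that $\beta_\Phi$ is a $C^1$ diffeomorphism. Hence $r$ and $F'$ are $C^1$ near $\beta^*$. For $\gamma=\infty$, lemma 3.1 gives $G_\gamma'(\beta^*)>0$. For $\gamma<\infty$ we have $G_\gamma'\ge\gamma\beta^{\gamma-1}F'>0$. □

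### The exceptional cases

Neither restriction in theorem 5.6 can be removed.

For $p=2$, the function $F$ is smooth and Newton's method converges locally quadratically [10]. Moreover, the spectral theorem gives $r(1/u)^2=\int(1+\lambda u)^{-2}\,\mathrm d\mu(\lambda)$ for a positive measure $\mu$ on $[0,\infty)$. Hence $|\psi''|\le3\psi'/u$. A bounded number of bisections, followed by secant steps, therefore solves the Morozov equation in $O(\log\log(1/\varepsilon))$ solves, independently of $\kappa$.

For $\gamma=1$, equation (2.4) reads $F(\beta)=\frac12\delta^2$. Formula (3.2), taken at $\bar\beta=\beta^*$, gives $0\le H(\theta)\le\theta^2r(\beta^*)^2$ for $|\theta|\le\frac12$. By convexity $g(\theta)=O(\theta)$, and then (2.3) gives $F'(\beta)-F'(\beta^*)=O(|\beta-\beta^*|)$. Since $F'(\beta^*)>0$, Newton's method converges locally quadratically for every $p\in(1,\infty)$. Thus, when $p\ne2$, the equation with $\gamma=1$ is the only one in the family (2.4) for which a local convergence order above one can be guaranteed.
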